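# Stage-wise Conservative Linear Bandits with a Baseline That Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stage-wise conservative linear bandit, every action must earn a fraction $1-\alpha$ of the reward of a baseline action, which may change between rounds. We show that this problem is polynomially harder when the baseline reacts to the learner's data than when it follows an arbitrary sequence fixed in advance. For $d$-dimensional action sets lying between the balls of radii $1$ and $L\le2$, we determine both minimax regrets at every horizon, up to logarithmic factors. With $\omega=\alpha+1/d+(L-1)$, regret stays linear for about $\omega^2d^2/\alpha^2$ rounds under a fixed sequence, and for about $\omega d^2/\alpha^2$ rounds under a reacting baseline. The two regrets can differ by a factor of $d$. On the unit ball, the harder rate is forced by a baseline that only improves. If baseline rewards are not announced, it is forced by a publicly known ridge-regression rule fitted to the learner's own data.

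## 1 Introduction

A recommender system or a clinical trial may be required to treat every individual almost as well as the incumbent policy would. Moradipari, Thrampoulidis and Alizadeh [1] model this requirement as a linear bandit with a time-varying baseline. Their algorithm SCLUCB has regret $\tilde O(d\sqrt T)$ plus the cost of its conservative actions. When no positive lower bound on the baseline's suboptimality is known, their bound on this cost is $\tilde O(d^2/\alpha^4)$.

We ask how far that guarantee can be improved. The answer depends on how the baseline is generated. An incumbent policy is often retrained on logs that include the learner's experiments, and one might expect its improvement to help. However, a conservative learner pays for exploration out of its lead over the baseline. A baseline that absorbs each discovery removes that lead.

Write $\eta=L-1$ and $a\wedge b=\min\{a,b\}$, and define

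$$\Phi_{\rm ada}=T\wedge\Big(d\sqrt T+\frac d{\alpha^2}+\frac{d^2}\alpha+\frac{\eta d^2}{\alpha^2}\Big),$$

$$\Phi_{\rm obl}=T\wedge\Big(d\sqrt T+\frac1{\alpha^2}+\frac{\eta d}\alpha\Big(\sqrt T\wedge\frac d\alpha\Big)\Big).$$

**Theorem 1.1.** *Let $d\ge2$, $T\ge1$, $\alpha\in(0,1)$, $L\in[1,2]$, $\delta\in(0,10^{-3}]$ and $\ell=\log(dT/(\alpha\delta))$. Under Assumptions 1–3, the minimax regrets of $\delta$-safe policies against adaptive and oblivious baselines satisfy*

$$c\,\Phi_{\rm ada}\le\mathcal R_{\rm ada}\le C\ell^3\Phi_{\rm ada},\qquad c\,\Phi_{\rm obl}\le\mathcal R_{\rm obl}\le C\ell^3\Phi_{\rm obl},$$

*with absolute constants $c,C>0$. This holds whether or not baseline rewards are announced.*

For example, take the unit ball, $\alpha=d^{-3/2}$ and $T=d^4$. One algorithm has regret $\tilde O(T^{3/4})$ against every oblivious baseline sequence. An adaptive baseline forces regret $\Omega(T)$ on every safe algorithm.

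### 1.1 The Stage-wise Conservative Problem with Oblivious and Adaptive Baselines

**Linear bandit.** In round $t$ the learner picks $x_t$ from a known set $\mathcal X\subset\mathbb R^d$ and observes $y_t=\langle x_t,\theta\rangle+\xi_t$. The parameter $\theta$ is unknown.

**Baseline actions and stage-wise constraint.** Before acting, the learner sees a baseline action $x_{b_t}\in\mathcal X$. Its reward $r_{b_t}=\langle x_{b_t},\theta\rangle$ may or may not be announced. The constraint is

$$\langle x_t,\theta\rangle\ge(1-\alpha)r_{b_t}.\tag{1}$$

An *oblivious* baseline is a sequence fixed before play. It may depend on $\theta$, and the learner does not know it in advance. An *adaptive* baseline may also depend on past actions, past rewards and its own randomness.

**Regret.** Let $x_\star$ maximize $\langle x,\theta\rangle$ on $\mathcal X$, and let $R(T)=\sum_{t\le T}\langle x_\star-x_t,\theta\rangle$. A policy is *$\delta$-safe* for a class of instances if, on each instance, (1) holds for all $t\le T$ with probability at least $1-\delta$. The minimax regret of the class is the infimum over these policies of the worst-case $\mathbb ER(T)$.

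### 1.2 Previous work

**Conservativeness and safety.** Cumulative baseline constraints were introduced in [2, 3]. The stage-wise constraint is due to Khezeli and Bitar [4], who treat an ellipsoid and one baseline action. General convex sets and time-varying baselines are treated in [1].

For a related model with a separate cost signal, Pacchiano, Ghavamzadeh and Bartlett [5, Theorem 21] prove a lower bound of order $d\sqrt T$ plus the inverse squared safety margin. The first two terms of $\Phi_{\rm obl}$ are its analogues here. We know of no published result for the stage-wise problem that separates oblivious from adaptive baselines.

**Geometry.** Corners of the constraint set enter the upper bounds of [6]. In incentivized exploration, Sellke [7] shows that corners obstruct learning, while Schiffer and Sellke [8] use the curvature of the ball to amplify weak signals. Our constant-baseline construction uses a corner in the same spirit as [7].

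**Techniques.** Our algorithm combines one-point estimators [9] with the scaling back of optimistic actions [10]. It explores around an improved action, as in [4], and builds up correlation one direction at a time, as in [11]. Gaussian priors were used for linear bandit lower bounds in [12]. Our first adaptive construction resembles density restoration in communication complexity [13]. The second uses lattice smoothing [14].

### 1.3 Model Assumptions

**Notation.** $\mathbb B$ is the Euclidean unit ball. The symbols $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, which may change between occurrences.

**Assumption 1.** Given the past and all random choices made before $y_t$ is observed, $\xi_t$ is zero-mean and $1$-sub-Gaussian.

**Assumption 2.** $\mathcal X$ is compact and convex, $\mathbb B\subseteq\mathcal X\subseteq L\mathbb B$, and $\langle x,\theta\rangle\le1$ on $\mathcal X$.

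**Assumption 3.** $r_{b_t}\ge1/4$ for all $t$.

These are the assumptions of [1] with $R=S=1$, $r_l=1/4$ and $\kappa_l=0$. They imply $1/8\le\|\theta\|\le1$. Losing at most $\epsilon:=\alpha/4$ relative to the baseline is safe.

## 2 Stage-wise Conservative Probing (SCP) Algorithm

We first give the algorithm that matches our lower bounds. It never uses baseline rewards. It maintains an estimate $\bar\theta$ and a radius $\gamma$ such that, with high probability,

$$\|\bar\theta-\theta\|\le\gamma.\tag{2}$$

> **Algorithm 1: SCP** (halted after round $T$)
>
> 1. Set $\bar\theta=0$ and $\gamma=1$.
> 2. While $\gamma^2\ge\alpha+\eta$: run a phase (Section 2.1.3), replace $\bar\theta$ by its output, and halve $\gamma$.
> 3. In the remaining rounds, play the damped optimistic action (Section 2.1.4).

Throughout the algorithm, $\alpha+\eta\le4\gamma^2$.

### 2.1 Algorithm description

#### 2.1.1 The anchor

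Let $\bar e=\bar\theta/\|\bar\theta\|$, or any unit vector if $\bar\theta=0$. The anchor in round $t$ is

$$\bar x_t=\begin{cases}x_{b_t}/(1\wedge\|x_{b_t}\|)&\text{if }\big\|x_{b_t}/\|x_{b_t}\|-\bar e\big\|\le34\gamma,\\ \bar e&\text{otherwise.}\end{cases}$$

Thus $\bar x_t\in\mathcal X$ and $\|\bar x_t\|\ge1$. Let $P_t$ be the projection onto $\bar x_t^\perp$.

**Lemma 2.1.** *Under (2), we have $\langle\bar x_t,\theta\rangle\ge r_{b_t}$, $\|P_t\theta\|\le50\gamma$ and $\langle x_\star-\bar x_t,\theta\rangle\le C\gamma^2$.*

#### 2.1.2 Conservative actions

A *probe* has a unit direction $u$, an amplitude $h\in(0,1]$, and a shift $v\perp\bar x_t$ with $\|v\|\le h$. Put $\lambda=4\sqrt\eta\,h+4h^2$ and draw $\zeta$ uniformly from $\{-1,0,1\}$.

- If $\zeta=0$, play $\bar x_t$ and return $Z=3y_t\langle u,\bar x_t\rangle/\|\bar x_t\|^2$.
- Otherwise, play $(\bar x_t+v+\zeta hP_tu)/(1+\lambda)$ and return $Z=3(1+\lambda)\zeta y_t/(2h)$.

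**Lemma 2.2.** *A probe plays an action in $\mathcal X$. Given the past and $(\bar x_t,u,h,v)$, the error $Z-\langle u,\theta\rangle$ is zero-mean and $C/h$-sub-Gaussian. The action earns at least $\langle\bar x_t,\theta\rangle-\epsilon$ whenever*

$$4\sqrt\eta\,h+4h^2+h|\langle u,P_t\theta\rangle|\le\epsilon+\langle v,\theta\rangle.\tag{3}$$

#### 2.1.3 Phases

Set

$$h_0=c\min\Big\{\sqrt\alpha,\ \frac{\alpha}{\sqrt\eta+\gamma\sqrt{\ell/d}}\Big\}.$$

**Adaptive baselines.** Make $M=\lceil C\ell d^2/(\gamma h_0)^2\rceil$ probes with $h=h_0$ and $v=0$. Draw each direction $u_t$ uniformly from $\{\pm d^{-1/2}\}^d$, after seeing $x_{b_t}$. Output $(d/M)\sum_tZ_tu_t$.

**Oblivious baselines.** Draw a uniformly random orthonormal basis $u_1,\dots,u_d$, and let $\Pi_k$ project onto its first $k$ vectors. Put

$$q_k=\gamma\sqrt{k/d},\qquad k_*=\lceil C(\ell+d\eta/\gamma^2)\rceil.$$

Let $h_k=h_0$ for $k<k_*$, and $h_k=q_k/128$ otherwise.

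For $k=0,\dots,d-1$, estimate $\langle u_{k+1},\theta\rangle$ by averaging a block of $\lceil C\ell d/(\gamma h_k)^2\rceil$ probes with direction $u_{k+1}$ and amplitude $h_k$. Let $\hat\theta^{(k)}$ be the estimate of $\Pi_k\theta$ formed from the first $k$ averages.

For $k<k_*$, use $v=0$. For $k\ge k_*$, compute before each probe

$$\hat r_t\in\arg\min_{r\in\mathbb R}\|\hat\theta^{(k)}-r\Pi_k\bar x_t\|,\qquad p_t=\hat\theta^{(k)}-\hat r_t\Pi_k\bar x_t.$$

If $\|p_t\|\le q_k/8$, end the phase without using round $t$ and output $\hat r_t\bar x_t$. Otherwise use the shift $v=h_kp_t/\|p_t\|$. If all blocks finish, output $\hat\theta^{(d)}$.

#### 2.1.4 Damped optimistic actions

Using only the rounds of Step 3, form $V_t=I+\sum_{i<t}x_ix_i^\top$ and $\hat\theta_t=V_t^{-1}\sum_{i<t}y_ix_i$. Let $\beta=C\sqrt{d\ell}$ and $W_t(x)=\beta\sqrt{x^\top V_t^{-1}x}$. Choose

$$z_t\in\arg\max_{x\in\mathcal X}\ \langle x,\hat\theta_t\rangle+W_t(x).$$

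Move along the segment from $\bar x_t$ to $z_t$ and play the first point with $W_t\ge\epsilon/4$. If there is none, play $z_t$.

## 3 Regret Analysis

Let Term I be the regret incurred in Step 3 and Term II the regret incurred in Step 2.

**Theorem 3.1.** *With probability at least $1-\delta/T$, SCP satisfies (1) in every round, and*

$$\text{Term I}\le C\ell^2\Big(d\sqrt T+\frac{\eta d}\alpha\Big(\sqrt T\wedge\frac d\alpha\Big)\Big),$$

$$\text{Term II}\le\begin{cases}C\ell^2\big(d/\alpha^2+d^2/\alpha+\eta d^2/\alpha^2\big)&\text{(adaptive)},\\ C\ell^3\big(d\sqrt T+\alpha^{-2}+\frac{\eta d}\alpha(\sqrt T\wedge\frac d\alpha)\big)&\text{(oblivious)}.\end{cases}$$

Since $R(T)\le3T$ always, this proves the upper bounds of Theorem 1.1.

The oblivious bound rests on a dichotomy. Either the coordinates learned so far certify that the anchor is well aligned with $\theta$, or they supply an improving shift that pays for a larger probe. The certificate is valid because the baseline is independent of the random basis.

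## 4 Lower Bounds

In this section baseline rewards are announced and the noise is standard Gaussian. Each theorem asserts that every $\delta$-safe policy suffers the stated expected regret on some instance of the stated kind.

**Theorem 4.1.** *A constant baseline forces regret $c\,\Phi_{\rm obl}$.*

**Theorem 4.2.** *On $\mathcal X=\mathbb B$, an adaptive baseline with nondecreasing rewards forces regret $c\,\big(T\wedge(d/\alpha^2+d^2/\alpha)\big)$.*

**Theorem 4.3.** *On a suitable set $\mathbb B\subseteq\mathcal X\subseteq L\mathbb B$, an adaptive baseline forces regret $c\,(T\wedge\eta d^2/\alpha^2)$.*

A constant baseline is also adaptive, so these three results give the lower bounds of Theorem 1.1.

The baseline in Theorem 4.2 plays the best action in a subspace. Whenever the learner acquires a constant amount of information about another direction, that direction is added. Every departure from the subspace then carries a constant risk, so the learner gains only $O(\alpha^2\wedge\alpha/d)$ nats per round. Each added direction uses up a constant amount of this information, and order $d$ directions are needed.

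For Theorem 4.3 we place corners of the action set along a lattice. The baseline releases random signals that move the learner's posterior mean close to a lattice point, and then occupies the corresponding corner. The learner must therefore escape about $1/\eta$ corners in succession.

**Remark 4.1.** Record the baseline sequence from one of these hard runs and replay it to a fresh run of SCP. The sequence is now oblivious, so the smaller bound applies. The extra cost comes from the baseline's reaction to the learner, and cannot be read off the baseline's actions or rewards.

## 5 Unknown Baseline Reward

Theorem 1.1 shows that hiding baseline rewards changes the minimax regret by at most logarithmic factors. This confirms what the upper bounds in [1, Section 4] suggest. With hidden rewards, the baseline on the ball also needs no private knowledge of $\theta$.

**Theorem 5.1.** *Let $\mathcal X=\mathbb B$ and $\Theta=\{(2/5,g):\|g\|\le1/5\}$, and suppose baseline rewards are not announced. There is a deterministic rule computing $x_{b_t}$ from $(x_i,y_i)_{i<t}$ alone, satisfying Assumption 3 on $\Theta$, with the following property. Every policy that is $\delta$-safe against this rule on $\Theta$ has, for some $\theta\in\Theta$,*

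$$\mathbb ER(T)\ge c\,\big(T\wedge(d/\alpha^2+d^2/\alpha)\big).$$

The rule projects a ridge estimate onto a growing set of selected directions and acts greedily. The policy may know the rule.

## 6 Conclusion

We determined the minimax regret of stage-wise conservative linear bandits for oblivious and adaptive baselines, up to logarithmic factors, for $L\le2$ and baseline rewards bounded below by $1/4$. Retraining the baseline on the learner's data can multiply the regret by the dimension. We have not optimized constants or logarithms. The baseline in Theorem 4.3 uses private knowledge of $\theta$, and we leave open whether a public rule can replace it.

## A Proofs of Lemmas 2.1 and 2.2

**Lemma 2.1.** Let $w=\theta/\|\theta\|$. By (2), $\|\bar e-w\|\le2\gamma/\|\theta\|\le16\gamma$.

In the first case of the definition, the anchor is the baseline scaled by a factor of at least one, so its reward is at least $r_{b_t}$. In the second case, the baseline's direction is at distance at least $18\gamma$ from $w$. Since $\eta\le4\gamma^2$,

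$$r_{b_t}\le\|\theta\|(1-162\gamma^2+\eta)\le\|\theta\|(1-128\gamma^2)\le\langle\bar e,\theta\rangle.$$

In both cases the anchor's direction is within $50\gamma$ of $w$. Hence $\|P_t\theta\|\le50\gamma$, and the anchor's regret is at most $\eta+1250\gamma^2$. ∎

**Lemma 2.2.** Let $w=v+\zeta hP_tu$, so that $w\perp\bar x_t$ and $\|w\|\le2h$. Take a unit vector $f$ and put $q=\langle f,\bar x_t\rangle$. Then

$$\|P_tf\|^2\le1-q^2/L^2\le(1-q^2)_++2\eta.$$

For $|q|\le1$ we have $q+2h\sqrt{1-q^2}\le\sqrt{1+4h^2}\le1+2h^2$. Hence, for every $q$,

$$\langle f,\bar x_t+w\rangle\le\max(1,q)+2h^2+2h\sqrt{2\eta}\le(1+\lambda)\max(1,q).$$

The support function of $\operatorname{conv}(\mathbb B\cup\{\bar x_t\})\subseteq\mathcal X$ at $f$ is $\max(1,q)$, so the action is feasible.

Averaging over $\zeta$ gives $\mathbb EZ=\langle u,(I-P_t)\theta\rangle+\langle u,P_t\theta\rangle=\langle u,\theta\rangle$. The multiplier of $y_t$ in $Z$ is at most $14/h$ in absolute value, and $|\langle x_t,\theta\rangle|\le2$. This gives the sub-Gaussian bound.

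Finally, put $r=\langle\bar x_t,\theta\rangle\le1$. For $\zeta\ne0$, condition (3) makes the reward at least $(r+\lambda-\epsilon)/(1+\lambda)\ge r-\epsilon$. ∎

## B Proof of Theorem 3.1

We argue by induction over phases, conditioning on a past in which (2) holds. Constants are chosen so that each concentration event in a phase fails with probability at most $e^{-10\ell}$. There are at most $\ell$ phases and $6dT$ events per phase, so their total failure probability is at most $\delta/(2T)$.

By Lemmas 2.1 and 2.2, a probe satisfying (3) is safe and has regret at most $C\gamma^2$.

**Bounding Term II, adaptive case.** Hoeffding's inequality gives $|\langle u_t,P_t\theta\rangle|\le C\gamma\sqrt{\ell/d}$ in every round. Thus (3) holds with $h=h_0$ and $v=0$.

Each vector $dZ_tu_t$ has conditional mean $\theta$, and its centered coordinates are $C\sqrt d/h_0$-sub-Gaussian. By martingale concentration, each coordinate of the output has error at most $\gamma/(2\sqrt d)$. This restores (2) with radius $\gamma/2$. The phase costs at most

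$$C\gamma^2M\le C\ell\Big(\frac{d^2}\alpha+\frac{\eta d^2}{\alpha^2}+\frac{\gamma^2\ell d}{\alpha^2}\Big).$$

Summing over phases gives the claim.

**Bounding Term II, oblivious case.** Given the past, the anchors computed from the current $(\bar\theta,\gamma)$ are fixed for all $t\le T$. They are therefore independent of the basis. For a fixed unit vector $f$, the spherical cap bound and [16, Lemma 2.2] give

$$\mathbb P(|\langle u_j,f\rangle|>z)\le2e^{-dz^2/2},\qquad\mathbb P\Big(\Big|\tfrac dk\|\Pi_kf\|^2-1\Big|>\tfrac18\Big)\le2e^{-ck}.$$

Let $f_1,f_2$ be an orthonormal basis of a plane containing $\bar x_t$ and $\theta$. Apply the second inequality to $f_1$, $f_2$ and $(f_1\pm f_2)/\sqrt2$. The form $\frac dk\|\Pi_kf\|^2-\|f\|^2$ then has operator norm at most $1/4$ on that plane. So, for all $t$, all $j$ and $k_*\le k\le d$,

$$|\langle u_j,P_t\theta\rangle|\le C\gamma\sqrt{\ell/d},\qquad\|\Pi_kf\|\ge\tfrac12\sqrt{k/d}\,\|f\|\ \text{ for }f\in\operatorname{span}(\bar x_t,\theta).\tag{4}$$

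By Lemma 2.2 and martingale concentration, each completed block has error at most $\gamma/(16\sqrt d)$. Hence $\|\hat\theta^{(k)}-\Pi_k\theta\|\le q_k/16$.

*Accuracy.* The output $\hat\theta^{(d)}$ has error at most $\gamma/16$. If the phase ends early, then $\|\Pi_k(\theta-\hat r_t\bar x_t)\|\le3q_k/16$. By (4), the output then has error at most $3\gamma/8$.

*Safety.* For $k<k_*$, condition (3) follows from (4) and the choice of $h_0$. For $k\ge k_*$, the residual $p_t$ lies in the range of $\Pi_k$ and is orthogonal to $\Pi_k\bar x_t$. Therefore $p_t\perp\bar x_t$ and $\langle p_t,\hat\theta^{(k)}\rangle=\|p_t\|^2$. If a probe is made, then

$$\langle v,\theta\rangle\ge h_k(\|p_t\|-q_k/16)\ge h_kq_k/16.$$

Now $4h_k^2=h_kq_k/32$, and the choice of $k_*$ gives $4\sqrt\eta+|\langle u_{k+1},P_t\theta\rangle|\le q_k/32$. Thus (3) holds.

*Cost.* Put $D=d(\alpha+\eta)/\alpha$. Since $h_0^{-2}\le C\big(1/\alpha+\gamma^2k_*/(d\alpha^2)\big)$, the phase lasts at most

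$$C\ell\Big(\frac{k_*d}{\gamma^2\alpha}+\frac{k_*^2}{\alpha^2}+\sum_{k=1}^d\frac{d^2}{k\gamma^4}\Big)\le C\ell^3\Big(\frac1{\alpha^2}+\frac{D^2}{\gamma^4}\Big)$$

rounds. It also lasts at most $T$ rounds. Therefore

$$\text{Term II}\le C\ell^3\Big(\alpha^{-2}+\sum_\gamma\big(\gamma^2T\wedge D^2/\gamma^2\big)\Big).$$

The sum runs over a geometric sequence with $\gamma^2\ge\alpha+\eta$. It is at most $C\big(D\sqrt T\wedge D^2/(\alpha+\eta)\big)=CD(\sqrt T\wedge d/\alpha)$, which gives the claim.

**Bounding Term I.** By [15, Theorem 2 and Lemma 11], with probability at least $1-\delta/(2T)$,

$$|\langle x,\hat\theta_t-\theta\rangle|\le W_t(x)\ \text{ for all }x,t,\qquad\sum_t\big(1\wedge x_t^\top V_t^{-1}x_t\big)\le Cd\ell.\tag{5}$$

The choice of $z_t$ gives $\langle z_t-\bar x_t,\hat\theta_t\rangle\ge-W_t(z_t-\bar x_t)$. By (5) and homogeneity,

$$\langle x_t-\bar x_t,\theta\rangle\ge-2W_t(x_t-\bar x_t).$$

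Either $x_t=\bar x_t$, or both points have $W_t\le\epsilon/4$. In both cases the loss relative to the anchor is at most $\epsilon$, so the action is safe.

By (5), at most $Cd^2\ell^2/\alpha^2$ rounds have $W_t(x_t)\ge\epsilon/4$. Each costs at most $C(\alpha+\eta)$, because $\gamma^2<\alpha+\eta$ in Step 3. Every other round plays $z_t$ and costs at most $2W_t(x_t)$. By Cauchy–Schwarz,

$$\text{Term I}\le Cd\ell\sqrt T+C(\alpha+\eta)\big(T\wedge d^2\ell^2/\alpha^2\big).$$

The claim follows from $T\wedge A^2\le A(\sqrt T\wedge A)$ with $A=d\ell/\alpha$. ∎

## C Tools for the Lower Bounds

**The prior.** Let $n=d-1$, $r=2/5$ and $0<\gamma\le\gamma_0:=10^{-3}$. Draw

$$\theta=(r,g),\qquad g\sim N(0,s^2I_n),\qquad s^2=\gamma^2/n.$$

Write $v_t\in\mathbb R^n$ for the last $n$ coordinates of $x_t$. For $z\in\mathbb R^n$, let $e_z=(r,z)/\|(r,z)\|$.

Every baseline below has the form $e_z$ or $Le_z$ with $\|z\|\le1/5$. On the event $G=\{\|g\|\le1/5\}$, its reward is at least $(3/25)\sqrt5>1/4$, and $L\|\theta\|<1$. So the instance is admissible on $G$, and $\mathbb P(G^c)\le25\gamma^2$. Extend the policy arbitrarily to inputs on which it is undefined. To prove a lower bound, it suffices to bound $\mathbb E[R(T)\mathbf 1_G]$ from below.

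**The posterior.** The *public information* $\mathcal G$ consists of the learner's random seed, past actions and rewards, and any disclosures specified in the construction. It determines everything the learner has seen. Let $\mathcal G_t$ be its value just before $y_t$ is observed.

Measurements are chosen from public information, so the posterior of $g$ is Gaussian, $N(m,\Sigma)$, with $\Sigma\preceq s^2I$. Observing $y_t$ subtracts $\Sigma v_tv_t^\top\Sigma/(1+v_t^\top\Sigma v_t)$ from $\Sigma$. For an exact linear measurement, the $1$ is omitted. In either case $m$ has a mean-zero increment, and

$$\mathbb E\big[\|m'-m\|^2\mid\mathcal G\big]=\operatorname{tr}(\Sigma-\Sigma')\le\begin{cases}\|\Sigma v_t\|^2&\text{for }y_t,\\ s^2&\text{for an exact measurement.}\end{cases}\tag{6}$$

Call round $t$ *risky* if $\mathbb P(\langle x_t-x_{b_t},\theta\rangle<-\alpha\mid\mathcal G_t)\ge1/20$.

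**Lemma C.1.** *Under a $\delta$-safe policy, a risky round occurs with probability at most $1/25$.*

*Proof.* On $G$, a loss exceeding $\alpha$ violates (1). Such a loss therefore occurs with probability at most $\delta+25\gamma^2\le1/500$. Conditioning at the first risky round shows that this probability is at least $1/20$ times the probability of a risky round. ∎

**Lemma C.2.** *Suppose $\mathcal X\subseteq(1+\gamma^2/4)\mathbb B$ and $N\le T$. If $\max_{t\le N}\|v_t\|\le\gamma/10$ with probability at least $7/8$, then $\mathbb E[R(T)\mathbf 1_G]\ge\gamma^2N/200$.*

*Proof.* Since $\mathbb E\|g\|^4\le3\gamma^4$, Paley–Zygmund gives $\mathbb P(\|g\|\ge\gamma/2)\ge3/16$. This event, $G$ and the assumed event hold together with probability at least $1/20$. On $G$ we have $\|\theta\|-r\ge\|g\|^2$. So, on the intersection, each of the first $N$ rounds costs at least

$$\|g\|^2-\gamma\|g\|/10-r\gamma^2/4\ge\gamma^2/10.\qquad∎$$

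**Lemma C.3.** *Let $\eta>0$, let $\mathcal E$ be a $\sqrt\eta$-separated set of unit vectors, and let $\mathcal X=\operatorname{conv}(\mathbb B\cup L\mathcal E)$. Put*

$$a=\sqrt\eta/10,\qquad h=\alpha/a.$$

*Suppose $x_{b_t}=Le_z$ with $e_z\in\mathcal E$, and $\|m-z\|\le a$. If $\|x_t-x_{b_t}\|>h$, then round $t$ is risky.*

*Proof.* We claim that $D=Le_z-x$ satisfies $\langle D,e_z\rangle\ge\frac12\sqrt\eta\|D\|$ for every $x\in\mathcal X$. The condition is convex in $x$, so it suffices to check the generators. For $x\in\mathbb B$, expanding $\|Le_z-D\|^2\le1$ gives

$$\langle D,e_z\rangle\ge\frac{L^2-1+\|D\|^2}{2L}\ge\frac{\sqrt{L^2-1}}L\|D\|\ge\tfrac12\sqrt\eta\|D\|.$$

For $x=Le$ with $e\in\mathcal E$, we have $\langle D,e_z\rangle=\frac12\|e-e_z\|\|D\|$. This proves the claim.

It follows that $\langle D,(r,z)\rangle\ge2a\|D\|$, and hence $\langle D,(r,m)\rangle\ge a\|D\|$. If $\|D\|>h$, the loss is Gaussian with mean greater than $\alpha$. It exceeds $\alpha$ with probability at least $1/2$. ∎

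## D Proof of Theorem 4.1

We treat the three terms of $\Phi_{\rm obl}$ separately.

**The term $T\wedge d\sqrt T$.** Take $\mathcal X=\mathbb B$, baseline $e_0$, and $\gamma^2=\gamma_0^2\wedge n/(5\sqrt T)$. Let $m_t$ be the posterior mean before round $t$. Then

$$\mathbb E\langle x_t,\theta\rangle\le\mathbb E\Big[r-\tfrac r2\|v_t\|^2+\langle v_t,m_t\rangle\Big]\le r-\tfrac r4\mathbb E\|v_t\|^2+\tfrac1r\mathbb E\|m_t\|^2.$$

By (6), $\mathbb E\|m_t\|^2\le s^4\sum_{i\le T}\mathbb E\|v_i\|^2$. Since $Ts^4\le r^2/4$, the expected total reward is at most $rT$. Thus $\mathbb ER(T)\ge T\,\mathbb E[\|g\|^2\mathbf 1_G]$.

On $G^c$ we have $R(T)\le2T\|\theta\|$ and $\|g\|^2+2\|\theta\|\le775\|g\|^4$. Hence

$$\mathbb E[R(T)\mathbf 1_G]\ge T(\gamma^2-2325\gamma^4)\ge T\gamma^2/2\ge c\,(T\wedge d\sqrt T).\tag{7}$$

In particular, regret is at least a positive constant. This covers every case below in which a rounded-down horizon $N$ equals zero.

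**The term $T\wedge\alpha^{-2}$.** By (7) we may assume $\alpha\le1/100$. Keep the ball and the baseline $e_0$, and consider $\theta_\pm=(r,\pm1/5,0,\dots,0)$. Let $\tau$ be the first round with $|v_{t,1}|>5\alpha$, and let $N=\lfloor T\wedge(10\alpha)^{-2}\rfloor$.

Each observation before $\tau$ contributes at most $2\alpha^2$ to the KL divergence between the two instances. By Pinsker's inequality, the histories up to the choice of $x_{\tau\wedge N}$ are within total variation $1/10$.

A negative $v_{\tau,1}$ is unsafe under $\theta_+$, and a positive one is unsafe under $\theta_-$. Hence $\mathbb P_+(\tau\le N)\le2\delta+1/10$. Every round before $\tau$ costs at least $5^{-1/2}-r-\alpha>0.03$, which proves the bound.

**The corner term.** Put $A=\eta d/\alpha$. The target is $T\wedge A\sqrt T\wedge A^2/\eta$. The classes are nested in $L$, so at the cost of a constant we may assume $\eta\le10^{-4}\gamma_0^2$. By (7) we may then assume $\eta\ge\alpha$.

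Use Lemma C.3 with $\mathcal E=\{e_0\}$ and baseline $Le_0$. Take any $\gamma^2\in[10^4\eta,\gamma_0^2]$, so that $h\le10\sqrt\eta\le\gamma/10$. Let $\tau$ be the first round with $\|x_t-Le_0\|>h$, and set $N=\lfloor T\wedge a^2/(25s^4h^2)\rfloor$.

By (6), $\mathbb E\|m_{\tau\wedge N}\|^2\le Ns^4h^2\le a^2/25$. Markov's inequality and Lemmas C.1 and C.3 give $\mathbb P(\tau\le N)\le2/25$. Lemma C.2 now gives regret at least $c(\gamma^2T\wedge A^2/\gamma^2)$. Choosing $\gamma^2$ as the point of $[10^4\eta,\gamma_0^2]$ nearest to $A/\sqrt T$ gives the target. ∎

## E Proofs of Theorems 4.2 and 5.1

Take $\mathcal X=\mathbb B$ and $\gamma=\gamma_0$. If $\alpha>\gamma^2/2000$, both theorems follow from (7) with a constant baseline, because $T\wedge d^2\le d\sqrt T$. So assume $\alpha\le\gamma^2/2000$.

**The baseline.** Maintain a subspace $F\subseteq\mathbb R^n$, initially $\{0\}$. A subspace in a subscript denotes orthogonal projection. For a subspace $E\perp F$, define

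$$I(E\mid F)=\mathbb E\Big[\operatorname{KL}\big(\operatorname{Law}(g_E\mid\mathcal G,g_F)\,\big\|\,N(0,s^2I_E)\big)\,\Big|\,\mathcal G\Big].$$

Before each round, as long as some unit vector $u\perp F$ has $I(\mathbb Ru\mid F)>10^{-3}$, add such a vector to $F$, using a fixed measurable selection rule. Then propose $x_{b_t}=e_{m_F}$ if $\|m_F\|\le1/5$, and $e_0$ otherwise. There are two versions.

- For Theorem 4.2, disclose $\langle u,g\rangle$ whenever $u$ is added. Then $m_F=g_F$, so the baseline reward is public. On $G$ it equals $\sqrt{r^2+\|g_F\|^2}$, which is nondecreasing.
- For Theorem 5.1, disclose nothing. Then $m$ is the ridge estimate with penalty $s^{-2}$, and the baseline depends only on past actions and rewards.

The argument below applies to both versions.

**Safe actions stay near the baseline.** Let $w_t=(v_t)_{F^\perp}$ and suppose $\|m_F\|\le1/5$. Decompose

$$\langle x_t-x_{b_t},\theta\rangle=\langle x_t-x_{b_t},(r,g_F)\rangle+\langle w_t,g\rangle.$$

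For $x\in\mathbb B$ and a unit vector $e$, we have $\langle x-e,e\rangle\le-\|x-e\|^2/2$. The first summand is therefore conditionally Gaussian with mean at most $-\|x_t-x_{b_t}\|^2/5$.

If $w_t\ne0$, put $u=w_t/\|w_t\|$. Since $I(\mathbb Ru\mid F)\le10^{-3}$, Pinsker's inequality places the conditional law of $(g_F,\langle u,g\rangle)$ within total variation $0.023$ of $\operatorname{Law}(g_F\mid\mathcal G_t)\otimes N(0,s^2)$. So the loss is at least $\|x_t-x_{b_t}\|^2/5+s\|w_t\|$ with conditional probability at least

$$\tfrac12\,\mathbb P(N(0,1)\le-1)-0.023>\tfrac1{20}.$$

If $w_t=0$, this probability is at least $1/2$. Thus the round is risky unless

$$\|x_t-x_{b_t}\|^2/5+s\|w_t\|\le\alpha.\tag{8}$$

As $\|w_t\|\le\|x_t-x_{b_t}\|$, condition (8) implies $\|w_t\|^2\le H:=5\alpha\wedge\alpha^2/s^2$.

Let $\tau$ be the first round in which (8) fails or $\|m_F\|>\gamma/50$. Set

$$N=\Big\lfloor T\wedge\frac{10^{-8}\gamma^2}{s^4H}\Big\rfloor,\qquad\text{where }\ \frac{\gamma^2}{s^4H}=\max\Big\{\frac{n^2}{5\gamma^2\alpha},\frac n{\alpha^2}\Big\}.$$

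Stop the process just before observing $y_{\tau\wedge N}$, and let $K$ be the dimension of $F$ at that time.

**Few directions are added.** The potential $\Psi=I(F^\perp\mid F)$ is nonnegative and starts at zero. In conditional expectation, an observation increases it by the conditional mutual information

$$\tfrac12\log\big(1+\operatorname{Var}(\langle w_t,g\rangle\mid\mathcal G_t,g_F)\big)\le s^2H/2.$$

When $F$ grows to $F'=F+\mathbb Ru$, the chain rule gives

$$I(F^\perp\mid F)=I(\mathbb Ru\mid F)+I(F'^\perp\mid F').$$

Disclosing $\langle u,g\rangle$ does not change the conditional expectation of the last term, which already conditions on $g_{F'}$. So each addition lowers $\Psi$ by at least $10^{-3}$ in conditional expectation. There are at most $n+N$ steps, and optional stopping gives

$$\mathbb EK\le500Ns^2H.$$

**The baseline improves slowly.** Consider an observer who has the public information and also learns $\langle u,g\rangle$ at each addition. Let $m^+$ be this observer's posterior mean. The observer's covariance vanishes on $F$, and $m^+_F=g_F$. Jensen's inequality and (6) give, at the stopping time,

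$$\mathbb E\|m_F\|^2\le\mathbb E\|g_F\|^2\le\mathbb E\|m^+\|^2\le s^2\,\mathbb EK+Ns^4H\le501\cdot10^{-8}\gamma^2.$$

By Markov's inequality and Lemma C.1, $\mathbb P(\tau\le N)\le0.013+0.04<1/8$. Before $\tau$,

$$\|v_t\|\le\|m_F\|/r+\sqrt{5\alpha}\le\gamma/10.$$

Lemma C.2 gives regret at least $\gamma_0^2N/200$, which proves both theorems. ∎

## F Proof of Theorem 4.3

### F.1 A smooth lattice

**Lemma F.1.** *There is an absolute constant $c_1\in(0,1]$ such that, for every $n$ and $\sigma>0$, some lattice $\Lambda\subset\mathbb R^n$ has minimum distance at least $c_1\sigma\sqrt n$ and satisfies*

$$S(\mu):=\sum_{z\in\Lambda}e^{-\|z-\mu\|^2/(2\sigma^2)}\ge(1-2^{1-n})S_*\quad\text{for all }\mu,$$

*where $S_*=\sup_\mu S(\mu)$.*

*Proof.* The Conway–Thompson theorem [17, Chapter II, Theorem 9.5] gives an absolute $c_0>0$ and, for every $n$, a self-dual lattice $\Lambda_0$ with minimum distance at least $c_0\sqrt n$. Put $b=\sqrt{2\pi}\sigma$ and $\Lambda=c_0b\Lambda_0$. The distance claim holds with $c_1=1\wedge c_0^2$.

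Let $\Lambda^*$ be the dual lattice. The set $b\Lambda^*$ is $\sqrt n$-separated. By a volume comparison, at most $(2j+3)^n$ of its points have norm in $[j\sqrt n,(j+1)\sqrt n)$. Hence

$$\sum_{y\in\Lambda^*\setminus\{0\}}e^{-\pi b^2\|y\|^2}\le\sum_{j\ge1}\big((2j+3)e^{-\pi j^2}\big)^n\le2^{-n}.$$

By Poisson summation, $S(\mu)$ is a fixed multiple of $\sum_{y\in\Lambda^*}e^{-\pi b^2\|y\|^2}\cos(2\pi\langle y,\mu\rangle)$. This sum lies in $[1-2^{-n},1+2^{-n}]$. ∎

### F.2 The construction

Take $\gamma=\gamma_0$ and $c_2=10^{-6}c_1^2$. Since the classes are nested in $L$, we may assume $\eta\le c_2c_1^2\gamma^2$ at the cost of a constant. By Theorem 4.2 we may then assume $\eta\ge\max\{\alpha,1/n\}$. With $a$ and $h$ as in Lemma C.3, define

$$\nu=\frac\eta{c_1^2\gamma^2}\in[1/n,c_2],\qquad\sigma^2=\nu s^2,\qquad J=\lfloor c_2/\nu\rfloor,\qquad N=\Big\lfloor T\wedge\frac{a^2J}{200s^4h^2}\Big\rfloor.$$

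The second quantity in the definition of $N$ is at least $c\,\eta d^2/\alpha^2$.

The lattice $\Lambda$ of Lemma F.1 is $\sqrt\eta$-separated. Let

$$\mathcal E=\{e_z:z\in\Lambda,\ \|z\|\le1/5\},\qquad\mathcal X=\operatorname{conv}(\mathbb B\cup L\mathcal E).$$

The triangle with vertices $0$, $(r,z)$ and $(r,z')$ has area at least $r\|z-z'\|/2$. For points of $\mathcal E$, this gives $\|e_z-e_{z'}\|\ge\sin\angle(e_z,e_{z'})\ge2\|z-z'\|$. Thus Lemma C.3 applies.

The baseline maintains a point $z\in\Lambda$, initially $0$. An *update* has three steps.

1. Set $\mu=m+\nu(g-m)$.
2. Choose a new $z\in\Lambda$ with probability $e^{-\|z-\mu\|^2/(2\sigma^2)}/S_*$. With the remaining probability, which is at most $2^{1-n}$, publicly *abort*.
3. Disclose $z$, and then $\langle z,g\rangle$.

Before each round, update until $\|m-z\|\le a$, and then propose $Le_z$. The baseline *gives up* if an update aborts, if a $(J+1)$-st update is needed, or if the loop ends with $\|z\|>\gamma/50$. After giving up, it proposes $Le_0$ forever. In all cases the baseline reward is public.

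For the analysis, stop when the baseline gives up, when an action with $\|x_t-x_{b_t}\|>h$ is chosen, or when round $N$ ends.

### F.3 One update

As a function of $g$, the probability of drawing $z$ is proportional to

$$\exp\Big(-\frac{\|(z-m)-\nu(g-m)\|^2}{2\nu s^2}\Big).$$

So, unless an abort occurs, the posterior remains exactly Gaussian. After $z$ is disclosed, its parameters are

$$\Sigma'=\Sigma(I+\nu\Sigma/s^2)^{-1},\qquad m'=m+s^{-2}\Sigma'(z-m).$$

In particular, $\Sigma-\Sigma'\preceq\nu s^2I$ and

$$z-m'=B(z-m),\qquad B=I-\Sigma'/s^2,\qquad0\preceq B\preceq I.\tag{9}$$

The matrix $B$ is determined before the draw.

Let $Q=\operatorname{tr}(s^2I-\Sigma)$. An update raises $Q$ by at most $\nu\gamma^2+s^2\le2\nu\gamma^2$. During a round we have $\Sigma z=0$, so $\|\Sigma v_t\|\le s^2h$. By (6), a round raises $Q$ by at most $s^4h^2$. Since $a^2J\le c_2\gamma^2$, up to the stopping time we have

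$$Q\le2J\nu\gamma^2+Ns^4h^2\le3c_2\gamma^2.\tag{10}$$

For $f\in\mathbb R^n$, completing the square gives

$$\mathbb E\big[e^{\langle f,z-\mu\rangle};\text{no abort}\mid\mathcal G,g\big]=e^{\sigma^2\|f\|^2/2}\,\frac{S(\mu+\sigma^2f)}{S_*}\le e^{\sigma^2\|f\|^2/2}.$$

Given $\mathcal G$, the vector $\mu-m$ is centered Gaussian with covariance $\nu^2\Sigma\preceq\sigma^2I$. Therefore

$$\mathbb E\big[e^{\langle f,z-m\rangle};\text{no abort}\mid\mathcal G\big]\le e^{\sigma^2\|f\|^2}.$$

Take $\|f\|=1/\sigma$ and use $x^2\le e^x+e^{-x}$. The second moment of $z-m$ in any unit direction, restricted to no abort, is then at most $6\sigma^2$.

Let $\Delta=\|m-z\|^2$, with $\Delta=0$ after an abort. By (6), (9) and (10), its conditional expectation after a full update is at most

$$6\sigma^2\operatorname{tr}B^2+s^2\le6\sigma^2\operatorname{tr}B+s^2\le18c_2\nu\gamma^2+s^2\le19\cdot10^{-6}\eta\le a^2/2.\tag{11}$$

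### F.4 Completing the proof

The potential $\Delta$ starts at zero. By (6), a round raises it by at most $s^4h^2$ in conditional expectation. An update starts from $\Delta>a^2$, so by (11) it lowers $\Delta$ by at least $a^2/2$ in conditional expectation. Optional stopping bounds the expected number of updates by

$$2Ns^4h^2/a^2\le J/100.$$

We now bound each way of stopping early.

- **Too many updates.** By Markov's inequality, this has probability at most $1/100$.
- **An abort.** This has probability at most $J2^{1-n}\le c_2n2^{1-n}\le c_2$.
- **A loop ending with $\|z\|>\gamma/50$.** In this case $\|m\|\ge\gamma/50-a\ge\gamma/100$. At the stopping time, (10) gives
$$\gamma^2=\mathbb E\|g\|^2\ge\mathbb E[\|m\|^2;\text{no abort}]+(1-c_2)(1-3c_2)\gamma^2.$$
Hence $\mathbb E[\|m\|^2;\text{no abort}]\le4c_2\gamma^2$, and the probability is at most $4\cdot10^4c_2\le0.04$.
- **An action farther than $h$ from the baseline.** By Lemmas C.1 and C.3, this has probability at most $0.04$.

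These probabilities sum to less than $1/8$. If none of the four events occurs, then for all $t\le N$,

$$\|v_t\|\le\frac{L\gamma}{50r}+h\le\frac\gamma{10},$$

because $L\le1.2$ and $h\le10\sqrt\eta\le\gamma/100$. Lemma C.2 gives regret at least $\gamma_0^2N/200$. Together with (7) for the case $N=0$, this is at least $c\,(T\wedge\eta d^2/\alpha^2)$. ∎
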